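# Traveling waves without inhibition in the generalized contact process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized contact process an individual becomes infectious after $k$ contacts, as a neuron fires after $k$ excitatory inputs. When the infection rate $\lambda$ exceeds $k$, the macroscopic equations on a torus have a single active stationary state, which is linearly stable for every symmetric convolution kernel. We ask whether they can nevertheless oscillate forever, and show that they can when $k$ is large. In dimension $d\ge2$, for an open and dense set of smooth, symmetric, finite range convolution kernels, there are nonstationary, spatially periodic traveling waves whenever $k+C\le\lambda\le(1+1/C)k$, where $C$ depends on the kernel. The same holds within the class of radial kernels. In $d=1$ we obtain waves for kernels which depend on $k$. On a fixed torus, for a kernel positive at the origin, no such waves exist if $\lambda-k$ is below a positive constant independent of $k$. The stability of the waves is not addressed.

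*Keywords:* generalized contact process, integrate and fire, Kac potential, phase locking, traveling waves.

## 1. Introduction

Once the macroscopic equations of a particle system are known, one would like to know whether their solutions come to rest. For a model of neurons this amounts to asking whether the network can produce a rhythm of its own.

This note treats the generalized contact process of Chariker, De Masi, Lebowitz and Presutti [CDLP]. Each site carries a potential in $\{0,\dots,k\}$. A site at $k$ is infectious: it raises the potentials of other sites through a symmetric Kac kernel, at total rate $\lambda$, until it returns to $0$, at rate one. The hydrodynamic limit is the subject of [CDLP], and a quantitative version is in [AJX].

The limiting equations were studied by Chariker and Lebowitz [CL], whose $\lambda$ is our $\lambda/k$. They showed that spatially uniform solutions always converge. They also showed that for $\lambda>k$ there is exactly one active stationary state, that it is linearly stable for every $k$ and every symmetric convolution kernel, and that it attracts all active solutions when $k=1$. They discuss invasion fronts on the line, and mention oscillations in connection with models which include inhibitory neurons.

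These results suggest that on a torus the purely excitatory model always settles down. We prove that this is false for generic kernels in $d\ge 2$, when $\lambda-k$ is large and $\lambda/k$ is close to one. The solutions we construct are trains of thin corrugated sheets of infectious sites, moving at constant velocity.

Periodic waves are known in other neuronal models. In [Sa, Se] they arise from an instability of the uniform state, in networks with both excitation and inhibition. Katriel [Ka] constructs them for deterministic theta neurons. Periodic solutions of a heterogeneous SIS equation were recently obtained in [LSZZ] by a Hopf bifurcation from the endemic equilibrium. Such a bifurcation is excluded here by [CL], and we work far from the stationary state.

We use three known ideas. The first is the description of a forced integrate and fire neuron by its firing map [KHR]. The second is the search for oscillating mean field solutions as fixed points of the response of one neuron, as in [CTV]. The third is that small noise drives a system away from its repellers [FW, P]. The main new points are the equation for the shape of the sheets, and the construction of a solution to which individual neurons lock, although the symmetry of the kernel cancels the locking at the two leading orders.

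Section 2 contains the model and the main theorem. Sections 3 and 4 study one individual in a prescribed field. In Section 5 the field is made self-consistent, and Section 6 completes the proof. Section 7 treats $d=1$ and the absence of waves near threshold. An explicit construction is deferred to the Appendix.

## 2. The model

**The macroscopic region.** $\Omega$ is the $d$-dimensional torus of integer side $L$. Functions on $\Omega$ are regarded as periodic functions on $\mathbb R^d$.

**The Kac potential.** Fix a range $R>0$. Let $\mathscr K$ be the set of smooth, even, nonnegative functions $J$ on $\mathbb R^d$ which have integral one and vanish for $|r|\ge R$. It carries the $C^\infty$ topology. The radial kernels form the subset $\mathscr K_{\rm rad}$.

**The time evolution.** Let $\rho_t(r,i)$ be the density of sites with potential $i$, and let $V_t=J*\rho_t(\cdot,k)$. The macroscopic equations are
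$$
\begin{aligned}
\partial_t\rho_t(r,0)&=\rho_t(r,k)-\lambda\rho_t(r,0)V_t(r),\\
\partial_t\rho_t(r,i)&=\lambda\{\rho_t(r,i-1)-\rho_t(r,i)\}V_t(r),\qquad 0<i<k,\\
\partial_t\rho_t(r,k)&=-\rho_t(r,k)+\lambda\rho_t(r,k-1)V_t(r).
\end{aligned}\tag{2.1}
$$
The active stationary state is $\rho(i)=1/\lambda$ for $i<k$ and $\rho(k)=1-k/\lambda$.

**Definition 2.1.** A *traveling wave* is a solution of (2.1) of the form $\rho_t(r,i)=\Phi(r+tv,i)$, where $\Phi(r,\cdot)$ is a probability on $\{0,\dots,k\}$ which depends continuously on $r\in\Omega$. It is *nonstationary* if $\rho_t$ is not constant in $t$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and write points of $\mathbb T^2$ as $x=(\psi,s)$. For a real function $\Gamma\in C^1(\mathbb T)$, let $\mu_\Gamma$ be the image of Lebesgue measure under $s\mapsto(\Gamma(s),s)\in\mathbb T^2$.

**Theorem 2.2.** *Let $d\ge2$. There is an open and dense set $\mathscr O\subset\mathscr K$, whose intersection with $\mathscr K_{\rm rad}$ is dense in $\mathscr K_{\rm rad}$, with the following property. For each $J\in\mathscr O$ there is $C>0$ such that, whenever*
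$$k+C\le\lambda\le(1+1/C)\,k,\tag{2.2}$$
*equations (2.1) have a smooth, strictly positive, nonstationary traveling wave.*

*Its profile is a function of $(p\cdot r,q\cdot r)\in\mathbb T^2$, where $p,q\in\mathbb Z^d$ are linearly independent. As $\lambda-k\to\infty$ and $\lambda/k\to1$, the density $\Phi(\cdot,k)$, normalized to a probability on $\mathbb T^2$, converges weakly to a measure $\mu_\Gamma$. Here $p,q$ and $\Gamma$ depend only on $J$.*

The interval (2.2) is nonempty for $k\ge C^2$. Being smooth and strictly positive, the profiles are admissible initial densities for the hydrodynamic limit of [CDLP].

*Sketch of the proof.* In the regime (2.2) an individual becomes infectious after an almost deterministic amount of exposure, and stays infectious for a small fraction of its cycle. In an oscillating field which is slowly modulated, its firing phase therefore follows an ordinary differential equation, and it concentrates on an attracting periodic orbit $\Gamma$ of that equation (Theorem 3.4). Requiring the field to be the one generated by $\mu_\Gamma$ gives a closed equation for $\Gamma$, in which $k$ and $\lambda$ no longer appear. A nondegenerate attracting solution produces true waves (Theorem 5.3). Such solutions exist for certain kernels on $\mathbb T^2$ arbitrarily close to a constant (Theorem 5.4). Finally, every smooth kernel becomes nearly constant when wrapped around a small torus.

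## 3. The auxiliary process

**Definition 3.1.** An *input* is a triple $(A,B,\alpha)$ with $A\in C^3(\mathbb T^2)$, $B=B(s)\in C^3(\mathbb T)$ and $\alpha>0$, such that $A>0$ and $\int A(\psi,s)\,d\psi=1$ for every $s$. Convergence of inputs is meant in $C^3\times C^3\times\mathbb R$.

Fix an input, the integer $k$, and a real number $N\geq1$ so large that $A+B/N>0$. Let $x_t=x+t(1,1/N)$. The *auxiliary process* is a single potential $U_t$ with jumps
$$
i\to i+1\ \text{ at rate } k\,(A+B/N)(x_t)\quad(i<k),\qquad k\to0\ \text{ at rate } N/\alpha .\tag{3.1}
$$

**The stationary profile.** The rates are bounded above and below. By Doeblin's argument, the transition operators contract signed measures of mass zero exponentially, uniformly in $x$. Hence the process can be started at time $-\infty$. Let $\Phi(x,\cdot)$ be its law at time $0$. It is strictly positive and continuous in $x$, in $N$ and in the input, and $t\mapsto\Phi(x_t,\cdot)$ solves the forward equation of (3.1).

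If the rates are smooth, so is $\Phi$. Indeed, each $x$-derivative of a solution of the forward equation solves the same equation with a source of mass zero made of lower derivatives. By induction, all derivatives are bounded uniformly in the starting time.

Let $\Sigma$ be either $\mathbb T^2$ or, if $N$ is an integer, the circle $\{(Ny,y):y\in\mathbb T\}$. The second choice is needed only in Section 7.1. With $dx$ the uniform probability on $\Sigma$, put
$$
\bar g=\int_\Sigma\Phi(x,k)\,dx,\qquad \mu(dx)=\bar g^{-1}\Phi(x,k)\,dx .\tag{3.2}
$$

**The recovery chain.** Start from $x_0=x$ and $U_0=0$, and let $T$ be the time of the first jump $k\to0$. The transition $x\to x_T$ defines a Markov chain on $\mathbb T^2$. Given an invariant law of this chain, $\bar T$ denotes the mean of $T$ under it.

**Lemma 3.2.** *The measure $\mu$ in (3.2) is invariant for the recovery chain, and $\bar g\,\bar T=\alpha/N$.*

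**Proof.** The law $\Phi(x,i)\,dx$ is stationary for $(x_t,U_t)$. Under it the recoveries form a stationary simple point process of intensity $N\bar g/\alpha$, and under the corresponding Palm distribution $x_0$ has law $\mu$. A Palm distribution is invariant under the shift to the next point, and its mean gap is the inverse of the intensity [BB, Chapter 1]. ∎

**Definition 3.3.** The *drift* of an input is the $C^2$ function
$$
W=\alpha-\frac{B+S}{A},\qquad S(\psi,s)=\int_0^1t\,\partial_sA(\psi+t,s)\,dt .\tag{3.3}
$$
For a real $1$-periodic solution $\Gamma$ of
$$d\psi/ds=W(\psi,s)\tag{3.4}$$
set $\Lambda(\Gamma)=\int_0^1\partial_\psi W(\Gamma(s),s)\,ds$. The input *locks on* $\Gamma$ if, up to adding integers, (3.4) has exactly two such solutions $\Gamma$ and $\Gamma^*$, and $\Lambda(\Gamma)<0<\Lambda(\Gamma^*)$.

If $P$ is the period map of (3.4), then $P'(\Gamma(0))=e^{\Lambda(\Gamma)}$. Locking says that $P-\mathrm{id}$ has exactly two zeros modulo one, both simple. It is therefore an open condition, and $\Gamma,\Gamma^*$ vary continuously with the input.

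Our small parameters are
$$\nu=\frac1N+\frac Nk,\qquad \epsilon^2=\frac{\nu}{N}=\frac1{N^2}+\frac1k .$$

**Theorem 3.4.** *Consider a sequence of inputs converging to one which locks on $\Gamma$, and parameters $k_n,N_n$ with $\nu_n\to0$. Let $\mu_n$ be invariant laws of the corresponding recovery chains. Then:*

*(a) $\mu_n\to\mu_\Gamma$ weakly;*

*(b) $N_n(\bar T_n-1)\to0$;*

*(c) $N_n\int f(s)\,d\mu_n\to-\int f\,\Gamma'\,ds$, uniformly over $f\in C^2(\mathbb T)$ with $\int f=0$ and $\|f\|_{C^2}\le1$.*

## 4. Probability estimates

We work under the hypotheses of Theorem 3.4, take $n$ large and drop the index $n$. The letters $c,c'$ denote positive constants independent of $n$ and $x$. The symbol $O(y)$ denotes a random variable whose $L^j$ norm is at most $c_jy$ for every finite $j$.

Let $G$ be the average of $k$ independent exponential variables of mean one, and let $E$ be one more, independent of them. Then $G-1=O(k^{-1/2})$, and we can realize $T$ as
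$$T=T'+\frac{\alpha E}{N},\qquad\int_0^{T'}(A+B/N)(x_t)\,dt=G .$$

**Lemma 4.1.** *Let $\xi=(G-1)/A(x)+\alpha(E-1)/N$. Then*
$$T=1+\frac{W(x)}N+\xi+O(\epsilon^2).\tag{4.1}$$
*Moreover $\mathbb E\xi=0$, $\xi=O(\epsilon)$ and $\mathbb E\xi^2\ge c'\epsilon^2$.*

**Proof.** Expanding in the second variable gives
$$\int_0^1(A+B/N)(x_t)\,dt=1+\frac{(B+S)(x)}N+O(N^{-2}).$$
Therefore
$$\int_1^{T'}(A+B/N)(x_t)\,dt=G-1-\frac{(B+S)(x)}N+O(N^{-2}).$$
The integrand is bounded below, so $T'-1=O(\epsilon)$. Between $1$ and $T'$ it differs from $A(x)$ by at most $c(|T'-1|+1/N)$. The left side is thus $A(x)(T'-1)+O(\epsilon^2)$, which gives (4.1). The statements about $\xi$ are immediate. ∎

On the torus, $x_T=x+(T-1,T/N)$. With $\mathcal L=\partial_s+W\partial_\psi$, Taylor's formula gives, for $f$ bounded in $C^2(\mathbb T^2)$,
$$f(x_T)-f(x)=\frac1N\mathcal Lf(x)+\xi\,\partial_\psi f(x)+O(\epsilon^2).\tag{4.2}$$

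**Lemma 4.2.** *A fixed neighborhood of the graph of the limiting $\Gamma^*$ has $\mu$-measure at most $c\sqrt\nu$.*

**Proof.** Let $\Gamma^*$ now be the repelling solution for the $n$-th input, and $\Lambda^*=\Lambda(\Gamma^*)$. Near its graph put
$$z=w(s)(\psi-\Gamma^*(s)),\qquad w(s)=\exp\Big\{s\Lambda^*-\int_0^s\partial_\psi W(\Gamma^*(u),u)\,du\Big\}.$$
The function $w$ is periodic and $C^2$, and $|\mathcal Lz-\Lambda^*z|\le cz^2$. Fix $\eta>0$, independent of $n$, such that the tube $\mathcal T=\{|z|\le5\eta\}$ is embedded in $\mathbb T^2$ and $z\mathcal Lz\ge c'z^2$ on it. Extend $z$ from $\mathcal T$ to a function bounded in $C^2(\mathbb T^2)$. Let $\mathcal T_0=\{x\in\mathcal T:|z|\le\eta\}$.

Set $\varphi(y)=\sqrt{y^2+\nu}$. Take a smooth nondecreasing $\theta$ which equals $y$ for $y\le3\eta$ and is constant for $y\ge4\eta$. Let $f=\theta(\varphi(z))$ on $\mathcal T$, continued as a constant outside. Then $\mathcal Lf\ge0$ everywhere. We claim that
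$$\mathbb Ef(x_T)-f(x)\ge c'\frac{\sqrt\nu}N\mathbf 1_{\mathcal T_0}(x)-c\epsilon^2.\tag{4.3}$$

Suppose $x\notin\mathcal T_0$. The function $f$ is uniformly Lipschitz, and its second derivatives are uniformly bounded in a ball of fixed radius about $x$. Its Taylor remainder at $x$ is therefore uniformly quadratic. So (4.2) applies and gives (4.3).

Suppose $x\in\mathcal T_0$. Then $f=\varphi(z)$ in a ball of fixed radius about $x$, and $x_T$ falls outside this ball with probability at most $c\epsilon^2$. We may thus replace $f$ by $\varphi(z)$. By (4.2),
$$Z:=z(x_T)-z(x)=\mathcal Lz/N+w\xi+O(\epsilon^2).$$
If $|z|\ge\sqrt\nu$, convexity bounds the expected increment of $\varphi(z)$ from below by
$$\varphi'(z)\,\mathbb EZ\ge c'\sqrt\nu/N-c\epsilon^2.$$
If $|z|\le\sqrt\nu$, we use $\varphi''\ge c'\nu^{-1/2}$ on $[-2\sqrt\nu,2\sqrt\nu]$ to get
$$\varphi(z+Z)-\varphi(z)\ge\varphi'(z)Z+c'\nu^{-1/2}\min(Z^2,\nu).$$
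The first term has expectation at least $-c\epsilon^2$. For the second,
$$\mathbb E\min(Z^2,\nu)\ge\mathbb EZ^2-\nu^{-1}\mathbb EZ^4\ge c'\epsilon^2-c\epsilon^2/N .$$
Since $\nu^{-1/2}\epsilon^2=\sqrt\nu/N$, (4.3) holds in this case too.

Integrating (4.3) against the invariant law gives $\mu(\mathcal T_0)\le c\sqrt\nu$. For large $n$, $\mathcal T_0$ contains a fixed neighborhood of the limiting graph. ∎

**Proof of Theorem 3.4.** By invariance and (4.2), $|\int\mathcal Lf\,d\mu|\le c\nu$ for every fixed $f\in C^2$. Any limit point of $\mu$ is therefore invariant under the flow of the limiting vector field $(W,1)$. All recurrent points of this flow lie on the graphs of $\Gamma$ and $\Gamma^*$, so the limit is a convex combination of $\mu_\Gamma$ and $\mu_{\Gamma^*}$. Lemma 4.2 gives (a).

By (4.1) and (a), $N(\bar T-1)\to\int W\,d\mu_\Gamma=\int\Gamma'=0$. This is (b).

For (c), let $F$ be a periodic primitive of $f$. The mean of $F(s+T/N)-F(s)$ under the invariant law is zero. Expand it to second order, multiply by $N^2$ and use (4.1):
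$$\Big|N\int f\,d\mu+\int\big(fW+\tfrac12f'\big)\,d\mu\Big|\le c(\nu+\epsilon).$$
The functions $fW+f'/2$ are uniformly bounded and equicontinuous. By (a), the second integral tends to $\int f\Gamma'$, uniformly in $f$. ∎

## 5. The volley equation

Let $\mathcal J$ be a smooth, even, strictly positive probability density on $\mathbb T^2$, and let $\bar{\mathcal J}(s)=\int\mathcal J(\psi,s)\,d\psi$. For $\Gamma\in C^1(\mathbb T)$ put
$$
\begin{aligned}
A_\Gamma(\psi,s)&=\int\mathcal J(\psi-\Gamma(s'),s-s')\,ds',\\
M_\Gamma(\psi,s)&=\int\mathcal J(\psi-\Gamma(s'),s-s')\,\Gamma'(s')\,ds'.
\end{aligned}
$$
Given $\alpha>0$ and $b\in\mathbb R$, consider the input
$$(A_\Gamma,\ b-\bar{\mathcal J}*\Gamma',\ \alpha).\tag{5.1}$$
We have $\partial_sA_\Gamma=-\partial_\psi M_\Gamma$. An integration by parts in (3.3) then gives $S=\bar{\mathcal J}*\Gamma'-M_\Gamma$, so the drift of (5.1) is
$$W=\alpha-(b-M_\Gamma)/A_\Gamma .\tag{5.2}$$
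Hence $\Gamma$ solves its own equation (3.4) exactly when
$$
F(\Gamma,\alpha,b)(s):=\int\mathcal J(\Gamma(s)-\Gamma(s'),s-s')\,[\alpha-\Gamma'(s)+\Gamma'(s')]\,ds'-b=0 .\tag{5.3}
$$

**Definition 5.1.** A *volley* for $\mathcal J$ is a solution of (5.3) with $\alpha>0$. It is *regular* if $DF:C^1(\mathbb T)\times\mathbb R^2\to C^0(\mathbb T)$ is onto there and the input (5.1) locks on $\Gamma$.

The operator $DF$ is the sum of $\phi\mapsto-A_\Gamma(\Gamma(s),s)\phi'(s)$ and a compact operator, so its kernel is finite dimensional. At a regular volley we can apply the implicit function theorem on a complement of this kernel. In particular, *having a regular volley is an open condition on $\mathcal J$.*

**Lemma 5.2.** *For any volley, $b>0$ and*
$$\Lambda(\Gamma)=\frac\alpha b\int\frac{M_\Gamma\,\partial_\psi A_\Gamma}{A_\Gamma}\,d\mu_\Gamma .\tag{5.4}$$

**Proof.** We drop the index $\Gamma$, write derivatives as subscripts, and take all integrals with respect to $\mu_\Gamma$. Integrating (5.3) and using that $\mathcal J$ is even gives $b=\alpha\int A>0$.

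The first derivatives of $\mathcal J$ are odd, so $\int A_\psi=\int A_s=0$. Since $A_\psi\Gamma'+A_s$ is a total derivative along the graph, also $\int A_\psi\Gamma'=0$. On the graph $b-M=(\alpha-\Gamma')A$, so (5.2) gives
$$W_\psi=\frac{(\alpha-\Gamma')A_\psi-A_s}A=\frac{\alpha A_\psi}A-\frac d{ds}\log A(\Gamma(s),s).$$
Thus $\Lambda=\alpha\int A_\psi/A$. Finally $0=\int A_\psi(\alpha-\Gamma')=\int A_\psi(b-M)/A$, which gives (5.4). ∎

**Theorem 5.3.** *Suppose that $\mathcal J$ has a regular volley $(\Gamma_0,\alpha_0,b_0)$. There is $C$ such that, under (2.2), equations (2.1) on $\mathbb T^2$ with kernel $\mathcal J$ have a smooth, strictly positive, nonstationary traveling wave. Its normalized density of infectious sites converges weakly to $\mu_{\Gamma_0}$ as $\lambda-k\to\infty$ and $\lambda/k\to1$.*

**Proof.** *Perturbed inputs.* Consider pairs $e=(e_1(\psi,s),e_2(s))$ with $\int e_1\,d\psi=0$. Let $\mathcal C$ be the closure in $C^3$ of the set of such pairs with $\|e\|_{C^4}\le\eta$. It is compact and convex. The condition $A(W-\Gamma')=0$ on the graph of $\Gamma$, for the input
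$$(A,B,\alpha)=(A_\Gamma+e_1,\ b-\bar{\mathcal J}*\Gamma'+e_2,\ \alpha),\tag{5.5}$$
is a $C^1$ equation in $(\Gamma,\alpha,b,e)$ which reduces to (5.3) at $e=0$. For small $\eta$ it has a solution $(\Gamma_e,\alpha_e,b_e)$, continuous in $e\in\mathcal C$ and equal to the given volley at $e=0$. Decreasing $\eta$, we may assume that the corresponding input (5.5) locks on $\Gamma_e$ and that $|b_e-b_0|\le b_0/4$.

*The fixed point map.* For $e\in\mathcal C$ and $\vartheta\in[b_0/2,2b_0]$, take this input and
$$N=\vartheta k/(\lambda-k).$$
Under (2.2) we have $\nu\le(2/b_0+2b_0)/C$. Let $\Phi,\mu,\bar T$ be as in Section 3, with $\Sigma=\mathbb T^2$. Writing $\Gamma,b$ for $\Gamma_e,b_e$, define
$$
\begin{aligned}
\tilde e_1&=1+(1+b/N)(\mathcal J-\bar{\mathcal J})*\mu-A_\Gamma,\\
\tilde e_2&=(N+b)(\bar{\mathcal J}-1)*\mu+\bar{\mathcal J}*\Gamma',\\
\tilde\vartheta&=N\{(1+b/N)\bar T-1\}.
\end{aligned}
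$$
The map $(e,\vartheta)\mapsto(\tilde e,\tilde\vartheta)$ is continuous, and $\int\tilde e_1\,d\psi=0$. As $\nu\to0$,
$$\|\tilde e_1\|_{C^4}+\|\tilde e_2\|_{C^4}+|\tilde\vartheta-b_e|\to0\quad\text{uniformly in }(e,\vartheta).\tag{5.6}$$
Indeed, by compactness it suffices to check this along sequences on which $e$ converges. The three terms then vanish by parts (a), (c) and (b) of Theorem 3.4 respectively. Part (c) is applied to the translates of $\bar{\mathcal J}-1$ and of its first four derivatives.

For large $C$ the map therefore sends $\mathcal C\times[b_0/2,2b_0]$ into itself. By Schauder's theorem it has a fixed point.

*The wave.* At the fixed point,
$$A+B/N=(1+b/N)\,\mathcal J*\mu,\qquad\lambda=k(1+b/N)\bar T .\tag{5.7}$$
In particular the rates are smooth, and so is $\Phi$. Put $\rho_t(x,i)=\Phi(x_{\alpha t/N},i)$. This solves the forward equation with recovery rate one and upward rate
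$$\frac\alpha N\,k(1+b/N)\,\bar g^{-1}\,\mathcal J*\rho_t(\cdot,k)=\lambda\,\mathcal J*\rho_t(\cdot,k),$$
where we used (5.7) and Lemma 3.2. So $\rho_t$ is a traveling wave.

By (5.6), the fixed points satisfy $e\to0$ as $\nu\to0$, hence $\mu\to\mu_{\Gamma_0}$. If the wave were stationary along a sequence with $\nu\to0$, each $\mu$ would be invariant under translations in the direction $(1,1/N)$. Then $\mu_{\Gamma_0}$ would be invariant under translations in $\psi$, which it is not. The wave is therefore nonstationary for large $C$. ∎

The next result is proved in the Appendix.

**Theorem 5.4.** *In the space of smooth even functions of mean zero on $\mathbb T^2$ there is an open set $\mathcal U$, and there is $m_0>0$, such that $1+mK$ is strictly positive and has a regular volley for all $K\in\mathcal U$ and $0<m<m_0$. The set $\mathcal U$ contains a function which is a trigonometric polynomial of degree at most $4$ in $s$.*

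## 6. Proof of Theorem 2.2

**Projection to $\mathbb T^2$.** For linearly independent $p,q\in\mathbb Z^d$, let $\Pi(r)=(p\cdot r,q\cdot r)\in\mathbb T^2$. For $l\in\mathbb Z^2$ write $p_l=l_1p+l_2q$, and let $\hat J(\omega)=\int J(r)e^{-2\pi i\omega\cdot r}dr$. The image of $J(r)\,dr$ under $\Pi$ has Fourier coefficients $\hat J(p_l)$. It thus has a smooth even density $\Pi_*J$, which depends continuously on $J$, and
$$J*(f\circ\Pi)=(\Pi_*J*f)\circ\Pi .$$
Since $p,q$ are independent, every nonstationary traveling wave for $\Pi_*J$ lifts to a $\mathbb Z^d$-periodic one for $J$.

Let $\mathscr O$ be the set of $J\in\mathscr K$ such that, for some $p,q$, the density $\Pi_*J$ is strictly positive and has a regular volley. This set is open, and Theorem 5.3 provides the required waves. It remains to prove the two density statements. We call a sequence *negligible* if it tends to zero faster than every power of $n$, in every $C^j$ norm.

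**Density in $\mathscr K$.** Fix $J_0\in\mathscr K$ and $p,q$. Let $\Pi_n$ be the projection associated with $np,nq$, and let $\mathcal J_n=(\Pi_n)_*J_0$. Since $\hat J_0$ decays rapidly, $\mathcal J_n-1$ is negligible. Take $K\in\mathcal U$ and set
$$J_n=J_0\cdot\Big(\frac{1+e^{-n}K}{\mathcal J_n}\circ\Pi_n\Big).$$
For large $n$ we have $J_n\in\mathscr K$ and $(\Pi_n)_*J_n=1+e^{-n}K$, so $J_n\in\mathscr O$. Also $J_n\to J_0$.

**Density in $\mathscr K_{\rm rad}$.** Let $J_0$ be radial. Since $\mathcal U$ is open, it contains a trigonometric polynomial $K$, whose spectrum is a finite symmetric set $\mathcal S\not\ni0$. Choose $p,q$ so that
$$|p_{l'}|=|p_l|,\quad l\in\mathcal S,\ l'\in\mathbb Z^2\quad\Longrightarrow\quad l'=\pm l .\tag{6.1}$$
This holds for independent real vectors with $|p|^2,\ p\cdot q,\ |q|^2$ rationally independent. It is an open condition, because locally only finitely many $l'$ are involved, and it is invariant under scaling. So it holds for some integer vectors.

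Take a smooth radial function $\chi\ge0$, not identically zero, with compact support in $\{J_0>0\}\setminus\{0\}$. For $l\in\mathcal S$ put
$$f_{l,n}(r)=\chi(r)\cos\big(2\pi n|p_l||r|-(d-1)\pi/4\big).$$
If $l'\ne\pm l$, then by (6.1) the phases $\pm|p_l||r|-p_{l'}\cdot r$ have gradient of modulus at least $c'(1+|l'|)$. Integration by parts gives
$$|\hat f_{l,n}(np_{l'})|\le c_j[n(1+|l'|)]^{-j}\quad\text{for every }j.$$
For $l'=\pm l$ we use the classical expansion
$$\int_{S^{d-1}}e^{-2\pi it\omega_1}d\omega=2t^{-(d-1)/2}\cos\big(2\pi t-(d-1)\pi/4\big)+O(t^{-(d+1)/2}).$$
It gives $\hat f_{l,n}(np_l)\ge c'n^{-(d-1)/2}$ for large $n$. Summing over one element of each pair $\pm l\in\mathcal S$, define
$$f_n=\sum_l\hat K(l)\,f_{l,n}\big/\hat f_{l,n}(np_l).$$
Then $f_n$ is real and radial, and each of its $C^j$ norms grows at most polynomially. Moreover $(\Pi_n)_*f_n\to K$ in $C^\infty$, and in particular $\int f_n\to0$.

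Let $m_n=n^{-i_n}$, where $i_n\to\infty$ so slowly that $(\mathcal J_n-1)/m_n\to0$ in $C^\infty$. Put
$$J_n=\frac{J_0+m_nf_n}{1+m_n\int f_n}.$$
Since $m_nf_n$ is negligible, $J_n\in\mathscr K_{\rm rad}$ for large $n$ and $J_n\to J_0$. Finally $(\Pi_n)_*J_n=1+m_nK_n$ with $K_n\to K$. By Theorem 5.4, $J_n\in\mathscr O$ for large $n$. ∎

## 7. Extensions

### 7.1. One dimension

**Theorem 7.1.** *Let $d=1$, $J_0\in\mathscr K$ and $\eta>0$. For every sufficiently large $k$ there are $\lambda>k$ and $J\in\mathscr K$, both depending on $k$, such that $\|J-J_0\|_\infty<\eta$ and (2.1) has a nonstationary traveling wave. This wave is periodic in time.*

**Proof.** Take $K\in\mathcal U$ of degree at most $4$ in $s$, and $\mathcal J=1+mK$ with $m$ small. Let $N=\lfloor\sqrt k\rfloor$, so that $\nu\to0$ as $k\to\infty$. For $N>4$ the function $K(Ny,y)$ has mean zero. Hence $j(y)=\mathcal J(Ny,y)$ is an even probability density on $\mathbb T$.

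Repeat the proof of Theorem 5.3 with this $N$, with $\Sigma=\{(Ny,y)\}$, and with $e$ as the only unknown. Define $\lambda$ by (5.7). Then $\lambda>k$ by Theorem 3.4(b), and we obtain a nonstationary wave on $\mathbb T$ for the kernel $j$.

Let $j_n$ be the density of the image of $J_0(r)\,dr$ under $r\mapsto nr\in\mathbb T$. Under the same map, the kernel $J(r)=J_0(r)j(nr)/j_n(nr)$ has image $j$, so the wave lifts. For small $m$ and large $n$, both independent of $k$, we have $\|J-J_0\|_\infty<\eta$. ∎

### 7.2. Absence of waves near the threshold

On a fixed torus, the lower bound in (2.2) has the right order for kernels positive at the origin.

**Theorem 7.2.** *Let $d\ge1$ and $J\in\mathscr K$ with $J(0)>0$. There is $c_0>0$, depending only on $J$ and $\Omega$, such that for all $k\ge1$ and $0<\lambda<k+c_0$ every traveling wave on $\Omega$ is stationary.*

**Proof.** Here $c,c'$ depend only on $J$ and $\Omega$. Let $g=\rho(\cdot,k)$. If $g\equiv0$ the solution is stationary. Otherwise, since $J(0)>0$, the set $\{g>0\}$ grows by a fixed distance in any positive time. Hence $g$ and $V$ are strictly positive.

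Put $h=g-(1-k/\lambda)$ and $u_i=\rho(\cdot,i)-1/\lambda$ for $i<k$, so that $\sum_iu_i=-h$. Let $\langle\cdot\rangle$ denote the average over $\Omega$. For a traveling wave, $\langle\sum_ii\rho(\cdot,i)\rangle$ and $\langle h^2\rangle$ are constant in time. By (2.1) this means
$$\langle Vh\rangle=0,\qquad\langle g(g-J*g)\rangle=\lambda\langle Vhu_{k-1}\rangle .\tag{7.1}$$

At each site we use the time $\theta=\lambda\int_0^tV$, as [CL] do in the uniform case. Then $du_i/d\theta=u_{i-1}-u_i$ for $0<i<k$, so
$$-h=P_k(d/d\theta)\,u_{k-1},\qquad P_k(y)=\sum_{j=0}^{k-1}(1+y)^j .$$
We have $|P_k(iy)|\ge1/2$ for real $y$. This is clear for $k=1$. If $k|y|\le1$, every term has positive real part and the first equals one. If $k\ge2$ and $k|y|>1$, then
$$|P_k(iy)|\ge\frac{(1+y^2)^{k/2}-1}{|y|}\ge\frac{k|y|}2.$$
The first $k-1$ derivatives of $u_{k-1}$ in $\theta$ are bounded. Cutting off near the endpoints and applying Plancherel's theorem gives
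$$\int_0^\Theta u_{k-1}^2\,d\theta\le4\int_0^\Theta h^2\,d\theta+c_k,$$
with $c_k$ independent of $\Theta$ and of the site. Take $\Theta=\theta(t)$, average over $\Omega$, divide by $t$ and let $t\to\infty$:
$$\langle Vu_{k-1}^2\rangle\le4\langle Vh^2\rangle .\tag{7.2}$$

The supremum of $\hat J$ over the nonzero frequencies of $\Omega$ is less than one. By the first identity in (7.1), $1-k/\lambda$ is the $V$-weighted mean of $g$. Hence (7.1) and (7.2) give
$$c'\operatorname{Var}(g)\le2\lambda\langle Vh^2\rangle\le2\lambda\|V\|_\infty\operatorname{Var}(g).$$
Partition $\Omega$ into equal cubes within which $J(r-r')\ge J(0)/2$. The Cauchy–Schwarz inequality and (7.1) yield
$$c'\langle g\rangle^2\le\langle gV\rangle=(1-k/\lambda)\langle g\rangle.$$
Since $\|V\|_\infty\le c\langle g\rangle$, we get $\lambda\|V\|_\infty\le c(\lambda-k)$. For small $c_0$ it follows that $g$ is constant. Then $h=0$ by (7.1) and $u_{k-1}=0$ by (7.2), so all the $u_i$ vanish. ∎

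### 7.3. What remains open

We do not know whether any of these waves is stable. The constant $C$ is not explicit, and the proof does not identify the smallest $k$ for which waves exist. The density argument produces wavelengths which are short compared with the range. It does not decide whether a prescribed kernel belongs to $\mathscr O$.

## Appendix A. Construction of a regular volley

We prove Theorem 5.4. Put
$$\mathcal J=1+mK,\qquad\alpha=\hat\alpha/m,\qquad b=\hat\alpha/m+\hat b,$$
and write $\Delta_h\Gamma(s)=\Gamma(s)-\Gamma(s-h)$. Then (5.3) becomes
$$\Gamma'+\hat b=\int K(\Delta_h\Gamma,h)\,[\hat\alpha-m\Delta_h\Gamma']\,dh .\tag{A.1}$$
Also $A_\Gamma=1+mX$ and $M_\Gamma=mY$, where
$$X=\int K(\psi-\Gamma(s-h),h)\,dh,\qquad Y=\int K(\psi-\Gamma(s-h),h)\,\Gamma'(s-h)\,dh .$$
By (5.2) and (5.4),
$$W=\frac{\hat\alpha X-\hat b+mY}{1+mX},\qquad\Lambda(\Gamma)=\frac{m^2\hat\alpha}{\hat\alpha+m\hat b}\int\frac{Y\,\partial_\psi X}{1+mX}\,d\mu_\Gamma .\tag{A.2}$$
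These formulas make sense at $m=0$. The factor $m^2$ is the cancellation mentioned in the Introduction.

**Lemma A.1.** *There is a smooth even $K$ of mean zero, a trigonometric polynomial of degree at most $4$ in its second variable, for which (A.1) at $m=0$ has a solution with $\hat\alpha>0$ such that:*

*(i) the linearization of (A.1) in $(\Gamma,\hat\alpha,\hat b)$ is onto $C^0(\mathbb T)$;*

*(ii) $I:=\int Y\,\partial_\psi X\,d\mu_\Gamma<0$;*

*(iii) up to adding integers, $\Gamma$ is the only $1$-periodic solution of $\psi'=\hat\alpha X-\hat b$, and the period map has $P'=1$ and $P''>0$ at $\Gamma(0)$.*

**Proof.** Subtracting a constant from $K$ only shifts $\hat b$, so we may ignore the mean.

Write $\mathsf c_j(h)=\cos2\pi jh$, $\mathsf s_j(h)=\sin2\pi jh$ and $D_n=1+2\sum_{j=1}^n\mathsf c_j$. Convolution with $D_n$ projects on the frequencies $|l|\le n$. Let $a=1/400$ and
$$Q(\psi,h)=2\mathsf c_3\psi^4+2\mathsf s_1\psi^3+(\sigma D_4+12a^2\mathsf c_1+8a^2\mathsf c_2)\psi^2+(12a^2\mathsf s_2-48a^2\mathsf s_1)\psi .$$
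Take smooth even functions $\zeta,\chi$ on $\mathbb T$. We require $\zeta=1$ for $|\psi|\le1/4$ and $\zeta=0$ near $\psi=1/2$, while $\chi=0$ for $|\psi|\le1/10$ and $\chi>0$ elsewhere. For $|\psi|\le1/2$ set
$$K(\psi,h)=\zeta(\psi)\{\kappa\,\mathsf c_1(h)-\psi D_2'(h)+\delta Q(\psi,h)\}+H\chi(\psi).$$
We will choose $\sigma$, $\kappa$, $H$ large, in this order, and then $\delta>0$ small. We consider only $|\Gamma|\le1/50$. At $m=0$, equation (A.1) then reads
$$\Gamma'+\hat b=\hat\alpha\{D_2*\Gamma'+\delta\mathcal Q(\Gamma)\},\qquad\mathcal Q(\Gamma)=\int Q(\Delta_h\Gamma,h)\,dh .\tag{A.3}$$
It contains neither $\kappa$ nor $H$.

*Existence and (i).* Let
$$\beta(s)=\sum_{l=\pm1,\pm2}z_le^{2\pi ils},\qquad z_{-l}=\bar z_l,\quad z_1=x_1,\quad z_2=x_2+ix_3,$$
with $x_j$ real. Substitute $\Gamma=\beta+\delta\phi$ with $D_2*\phi=0$, and $\hat\alpha=1+\delta\alpha_1$, $\hat b=\delta b_1$. After division by $\delta$, (A.3) becomes
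$$\phi'+b_1-\alpha_1\beta'-(1+\delta\alpha_1)\mathcal Q(\beta+\delta\phi)=0 .\tag{A.4}$$
At $\delta=0$, frequency zero determines $b_1$ and the frequencies $|l|\ge3$ determine $\phi$. What remains is
$$q_l+2\pi il\,\alpha_1z_l=0,\qquad l=1,2,\tag{A.5}$$
where $q_l$ is the $l$-th Fourier coefficient of $\mathcal Q(\beta)$.

A term $\tau(h)\psi^j$ of $Q$ contributes to $q_l$ the amount
$$\sum_{l_1+\dots+l_j=l}z_{l_1}\cdots z_{l_j}\sum_{\mathcal A\subset\{1,\dots,j\}}(-1)^{|\mathcal A|}\,\hat\tau\Big(\sum_{n\in\mathcal A}l_n\Big).$$
The term $D_4\psi^2$ contributes nothing, because $(\Delta_h\beta)^2$ has degree at most $4$ in $h$ and vanishes at $h=0$. For the other terms one finds
$$
\begin{array}{c|c|c}
&l=1&l=2\\\hline
2\mathsf s_1\psi&iz_1&0\\
2\mathsf s_2\psi&0&iz_2\\
2\mathsf c_1\psi^2&0&-2z_1^2\\
2\mathsf c_2\psi^2&-2z_1z_2&z_1^2\\
2\mathsf s_1\psi^3&iz_1(6z_1^2+18|z_2|^2)&-6iz_1^2z_2\\
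2\mathsf c_3\psi^4&z_1^3(12z_2-4\bar z_2)&z_1^2(24|z_2|^2-12z_2^2-4z_1^2)
\end{array}
$$
Therefore
$$
\begin{aligned}
q_1&=z_1^3(12z_2-4\bar z_2)-8a^2z_1z_2+iz_1(6z_1^2+18|z_2|^2-24a^2),\\
q_2&=z_1^2(24|z_2|^2-12z_2^2-4z_1^2-8a^2)+6iz_2(a^2-z_1^2).
\end{aligned}
$$
Both vanish at $z_1=z_2=a$, which solves (A.5) with $\alpha_1=0$. At this point
$$d\operatorname{Re}q_1=16a^3dx_1,\qquad d\operatorname{Re}q_2=a^3(24\,dx_2-8\,dx_1),$$
$$\partial_{x_3}\operatorname{Im}(q_1,q_2)=(8a^3,-24a^3).$$
The derivative of (A.5) in $\alpha_1$ is $i(2\pi a,4\pi a)$. The Jacobian in $(x_1,x_2,x_3,\alpha_1)$ is thus block triangular and invertible.

Consequently the linearization of (A.4) at $\delta=0$ is an isomorphism onto $C^0(\mathbb T)$. For small $\delta>0$ the implicit function theorem gives a solution of (A.3) which satisfies (i). As $\delta\to0$, we have $\hat\alpha\to1$ and $\Gamma\to\beta_0=2a(\mathsf c_1+\mathsf c_2)$ in $C^1$. Note that $|\beta_0|\le1/100$.

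*Proof of (ii).* On the graph of $\Gamma$,
$$\partial_\psi X=\delta u,\qquad u(s)=\int\partial_\psi Q(\Delta_h\Gamma,h)\,dh.$$
Let $u_0$ be the limit of $u$ as $\delta\to0$. Since $\beta_0$ is even, the odd part of $u_0$ comes only from the cubic term of $Q$. It equals
$$6\int\mathsf s_1(h)(\Delta_h\beta_0)^2\,dh=12a^2(2\mathsf s_1-\mathsf s_2-\mathsf s_3).$$
On the graph, $Y$ tends to $\kappa\,\mathsf c_1*\beta_0'+Y_0=-2\pi a\kappa\,\mathsf s_1+Y_0$. Neither $Y_0$ nor $u_0$ depends on $\kappa$ or $H$. Hence
$$\lim_{\delta\to0}I/\delta=\int u_0Y_0\,ds-24\pi a^3\kappa,$$
which is negative for large $\kappa$.

*Proof of (iii).* The variable $y=\psi-\Gamma(s)$ satisfies
$$y'=\hat\alpha\{X(\Gamma+y,s)-X(\Gamma,s)\}.$$
For $1/5\le y\le4/5$, the integral $\int\chi(y+\Delta_h\Gamma)\,dh$ is bounded below by a positive constant. So for large $H$ we have $y'>0$ there, for all $s$ and all $\delta\le1$. A periodic solution cannot meet this region, and we may assume that it satisfies $|y|<1/5$. In that range
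$$y'=\hat\alpha\delta\{u(s)y+\tilde u(y,s)y^2\}+\hat\alpha H\int\chi(y+\Delta_h\Gamma)\,dh,$$
where $|\tilde u-\sigma|$ is bounded by an absolute constant. We choose $\sigma$ so that $\tilde u\ge1$.

Since $\partial_\psi Q$ is odd in $(\psi,h)$, we have $\int u=0$. Thus $w(s)=\exp\{-\hat\alpha\delta\int_0^su\}$ is periodic, and
$$(wy)'\ge\hat\alpha\delta\,wy^2.$$
A periodic solution must therefore vanish. For small initial values the term with $\chi$ is absent, and
$$y(1)=y(0)+\hat\alpha\delta\int_0^1w\tilde uy^2\,ds.$$
This gives $P'=1$ and $P''>0$. ∎

**Proof of Theorem 5.4.** By (i), the solution of Lemma A.1 extends continuously to solutions of (A.1) for all small $m$ and all kernels in a neighborhood $\mathcal U$ of $K$. The linearization remains onto. By (ii) and (A.2), after shrinking $\mathcal U$ and $m_0$, we have $\Lambda(\Gamma)<0$ for $0<m<m_0$.

By (A.2), the period map $P$ is $C^2$-close to the one in (iii). So, modulo one, all zeros of $P-\mathrm{id}$ lie in a small interval on which $P''>0$, and $P-\mathrm{id}$ is positive at both ends of this interval. One zero is $\Gamma(0)$, where $P'<1$. By strict convexity there is exactly one other zero, and there $P'>1$. The input (5.1) therefore locks on $\Gamma$, and the volley is regular. ∎
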